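# Counting separated clusters in non-Gaussian functional data with unknown cluster-specific transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A skewed or heavy-tailed population of curves is easily mistaken for several clusters. Existing transformation methods guard against this by assuming that some transformation makes the clusters exactly Gaussian. We drop that assumption for curves observed at $m$ common times. Each cluster has its own unknown, time-varying monotone transformation, and its latent law ranges over a nonparametric class containing all log-concave densities and all multivariate $t$ densities with at least two degrees of freedom. We first prove a dimension-free inequality of sharp order. If the two halves of a curve from one cluster have mutual information $I$, then a balanced classifier based on one half and any classifier based on the other disagree with probability at least a constant times $e^{-I}$. A covering version of this inequality shows that separated clusters cannot be explained away by any transformations and latent laws in the model. Suppose that the weights are bounded below, each measurement shares bounded information with the others, and either half predicts the label with error below a small multiple of $m^{-3}$. Then the number of clusters is identified, and the cluster laws are identified up to a prescribed error. With Gaussian errors, log-concave signals of rank $K$ and a bounded signal-to-noise ratio, the threshold improves to $(mK)^{-1/2}$, which is sharp for fixed $K$. Finally, a rank-based estimator overstates the number of clusters with probability at most $\alpha$ in finite samples. It recovers that number when rules built from additive functions achieve the $m^{-3}$ separation and the sample size $n\ge m^{10}$ is large. We do not claim that it can be computed efficiently.

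**KEYWORDS**

convex measure, functional clustering, localization, mutual information, number of clusters, unknown transformation

## 1 | INTRODUCTION

Growth curves, biomarker trajectories and imaging profiles are often clustered in search of distinct subpopulations. The scientific value of such an analysis depends on whether the clusters are real. Bauer and Curran (2003) showed that Gaussian mixtures report several classes for a single non-Gaussian population of curves. Cai *et al.* (2021) proved that even slight misspecification makes the posterior number of components diverge.

Transformation models are one response. Zhong *et al.* (2021) assumed that one unknown monotone transformation makes every cluster a Gaussian process, and selected the number of clusters by penalized likelihood. Zhang *et al.* (2026) studied a high-dimensional Gaussian mixture with one unknown transformation per coordinate, shared by all clusters. In both models the normality assumption moves to the latent scale. Skewed principal component scores, or transformations that differ between clusters, bring back the original difficulty.

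Nonparametric mixtures are another response. Hall and Zhou (2003), Allman *et al.* (2009) and Kwon and Mbakop (2021) left the margins free but required independence within clusters, which measurements on one curve do not have. Walther (2002) and Cule *et al.* (2010) used log-concave components. Aragam *et al.* (2020) identified well-separated nonparametric components through Gaussian mixture approximations. These last approaches refer to a given measurement scale, and a nonlinear change of scale can create or remove modes and gaps.

This leaves a basic question. If the scale, the latent shape and the dependence within each cluster are all unknown, does the number of clusters still mean anything? With one measurement it does not, because every continuous law is a monotone transform of a normal law.

In this paper, we show that for curves it does, provided the clusters are separated. Divide the observation times into two sets and classify the curve from each. Theorem 1 says that a single population can yield labels that disagree with a small probability $\delta$ only if the two halves share about $\log(1/\delta)$ nats or more. Distinct clusters face no such constraint. Theorem 2 turns this difference into identifiability, and Theorem 3 gives an estimator.

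For Gaussian vectors, sharp disagreement bounds are due to Borell (1985). Witsenhausen (1975) bounded disagreement by maximal correlation, and Balcan *et al.* (2004) used a related expansion property as an assumption in co-training. We use the localization method of Lovász and Simonovits (1993), in the form given by Klartag (2017). Balanced needles were used by Zhang (2026) to bound the conductance of hit-and-run, and Li and Zadik (2026) derived Poincaré inequalities from information in Gaussian channels. Here only one half of the vector is localized, and the channel between the halves need not be Gaussian. To our knowledge, the resulting inequality and its consequences are new.

Section 2 describes the model and Section 3 the estimator. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Supporting Information.

## 2 | TRANSFORMED CONVEX MIXTURE MODEL

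Let $\mathbf Y=(Y_1,\dots,Y_m)$, with $Y_j=Y(t_j)$ and $m\ge2$, have law $P$. We call a law on $\mathbb R^d$ *convex* if it has a density $p$ for which $p^{-1/(d+2)}$ is a convex function with values in $(0,\infty]$. These are the absolutely continuous $(-1/2)$-concave measures of Borell (1975). They include all log-concave densities and all multivariate $t$ densities with at least two degrees of freedom.

We call a law *homogeneous* if it is the law of $\{G_1(Z_1),\dots,G_m(Z_m)\}$, where $\mathbf Z$ has a convex law and each $G_j$ is strictly increasing on the interior of the support of $Z_j$. The margins of a homogeneous law can be any continuous distributions, including multimodal ones. The transformed convex mixture (TCM) model is

$$P=\sum_{g=1}^{C_0}\pi_gP_g,\qquad \pi_g>0,\quad P_g\text{ homogeneous}.\tag{2.1}$$

The main example is

$$H_{gj}(Y_j)=X_g(t_j)+\varepsilon_{gj},\qquad X_g(t)=\mu_g(t)+\sum_{k}\xi_{gk}\phi_{gk}(t),\tag{2.2}$$

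for a curve in cluster $g$, where $H_{gj}=G_{gj}^{-1}$. The scores are jointly log-concave. The errors have log-concave densities and are independent of each other and of the scores. On a common grid, the model of Zhong *et al.* (2021) is the case $H_{gj}=H$ with Gaussian scores and errors.

Cutting a convex law by a hyperplane produces two convex laws, so the number of components can always be increased. The target is therefore the smallest number, denoted by $C(P)$. We set $C(P)=\infty$ if $P$ has no representation (2.1).

Fix a division of the times into two nonempty sets, such as the odd and even times. Write $\mathbf Y=(U,V)\in\mathbb R^a\times\mathbb R^b$, and call $U$ and $V$ the *halves*. For Borel rules $f_1(U)$ and $f_2(V)$ with finitely many labels, define

$$\delta=P\{f_1(U)\ne f_2(V)\},\qquad \kappa=\sum_g\pi_g\Big[1-\max_kP_g\{f_1(U)=k\}\Big].\tag{2.3}$$

The disagreement $\delta$ depends only on $P$. The impurity $\kappa$ depends on the representation, and measures how much $f_1$ cuts through its components. For binary rules, $\theta$ denotes the probability of the less likely label of $f_1$.

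We measure separation by $R$, the Bayes error for predicting $g$ from $U$ plus the Bayes error for predicting $g$ from $V$.

## 3 | ESTIMATION

Let $P_n$ be the empirical law of $n\ge3$ independent curves. We look for the smallest TCM that agrees with $P_n$ on a suitable class of sets, following the one-sided approach of Donoho (1988).

### 3.1 | Test sets

An *additive half-space with $J$ jumps* is a set of the form

$$\Big\{y: c_0+\sum_{j=1}^m\sum_{l=1}^Jc_{jl}\,1(y_j>d_{jl})>0\Big\}.$$

Let $\mathcal E(L,J)$ consist of all Boolean combinations of at most $L$ such sets. Put

$$L_n=\lceil\log\log n\rceil,\qquad J_n=\lceil n^{1/4}\rceil,\qquad \mathcal E_n=\mathcal E(2L_n,J_n).$$

Let $\mathcal F_n$ be the class of rules whose label is determined by membership in at most $L_n$ additive half-spaces with $J_n$ jumps. For $f,f'\in\mathcal F_n$, the sets $\{f=k\}$ and $\{f\ne f'\}$ belong to $\mathcal E_n$. Define $R_n$ in the same way as $R$, with each infimum restricted to $\mathcal F_n$.

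### 3.2 | Estimation of the number of clusters and the labels

For $\alpha\in(0,1)$, let

$$N_n=2^{4^{L_n}}(n+1)^{6L_nmJ_n},\qquad \Delta_n=\{32\log(8N_n/\alpha)/n\}^{1/2},$$

and define

$$\widehat C=\min\Big\{C:\ \sup_{E\in\mathcal E_n}|P'(E)-P_n(E)|\le\Delta_n\text{ for some TCM }P'\text{ with }C\text{ components}\Big\},\tag{3.4}$$

with $\min\emptyset=\infty$. Let $\widehat P$ be any mixture attaining this minimum. Let $\widehat f\in\mathcal F_n$ be any rule whose misclassification probability under the fitted mixture is within $1/n$ of the infimum over $\mathcal F_n$.

*Remark 1.* The model and $\mathcal E_n$ are invariant under increasing bijections of each axis. Hence $\widehat C$ depends only on the ranks of the data at each time. It uses neither the division into halves nor the constants in the conditions below.

## 4 | THEORETICAL PROPERTIES

Write $I(\cdot\,;\cdot)$ for mutual information in nats, $\mathbf Y_{-j}$ for $\mathbf Y$ without $Y_j$, and $\|\cdot\|$ for the total variation norm, so that a probability measure has norm one. We use the following conditions on (2.1).

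(C1) $\pi_g\ge\pi_0>0$ for all $g$.

(C2) $I(Y_j;\mathbf Y_{-j})\le B$ for all $j$.

(C3) The latent vector of cluster $g$ is $\mathbf X_g+\sigma_g\boldsymbol\varepsilon$, where $\sigma_g>0$ and $\boldsymbol\varepsilon$ is standard normal and independent of $\mathbf X_g$. The signal $\mathbf X_g$ is log-concave on an affine subspace of dimension at most $K$, where $1\le K\le m$, and $\operatorname{var}(X_{gj})\le\Lambda\sigma_g^2$ for all $j$.

Condition (C2) expresses the presence of measurement error without reference to a scale. In (2.2), $Y_j$ depends on $\mathbf Y_{-j}$ only through $g$ and $X_g(t_j)$. So (C2) holds, whatever the number of eigenfunctions, with

$$B=\log C_0+\max_{g,j}\Big[\tfrac12\log\big(2\pi e\operatorname{var}\{X_g(t_j)+\varepsilon_{gj}\}\big)-\operatorname{Ent}(\varepsilon_{gj})\Big],$$

where Ent denotes differential entropy. Condition (C3) is used only for the sharp threshold. The conditions concern the true mixture. Competing representations may be arbitrary TCMs.

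The first theorem needs none of these conditions, and allows more general transformations.

**Theorem 1.** *Consider laws of $(U,V)=\{T_1(\mathbf Z_1),T_2(\mathbf Z_2)\}$, where $(\mathbf Z_1,\mathbf Z_2)$ has a convex law on $\mathbb R^a\times\mathbb R^b$ and $T_1,T_2$ are injective Borel maps.*

*(a) For every such law and all binary rules,*

$$P\{f_1(U)\ne f_2(V)\}\ \ge\ \frac{\theta^{5/2}}{2800}\,e^{-I(U;V)}.$$

*(b) For every mixture of $C$ such laws, each with its own maps, and all rules with $\kappa>0$,*

$$\delta\ \ge\ 10^{-5}\kappa^{5/2}\exp\big[-2\{I(U;V)+\log C\}/\kappa\big].$$

The bounds involve neither the dimension nor any smoothness constant. If $f_1$ has $C+1$ labels of probability at least $\pi_0$ each, then $\kappa\ge\pi_0$ for every $C$-component representation. Part (b) then rules out all such representations once $\log(1/\delta)$ exceeds a multiple of $1+I(U;V)$ that depends only on $\pi_0$.

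For curves with many eigenfunctions, $I(U;V)$ can grow like a power of $m$. The next theorem requires only polynomially small errors.

**Theorem 2.** *Let $P$ follow (2.1) and (C1), and let $\zeta\in(0,1)$. There are constants $c_a=c_a(\zeta,\pi_0,B)>0$ and $c_b=c_b(\zeta,\pi_0,\Lambda)>0$ with the following property. Suppose that either*

*(a) (C2) holds and $R\le c_am^{-3}$, or*

*(b) (C3) holds and $R\le c_b(mK)^{-1/2}$.*

*Then $C(P)=C_0$. Moreover, every TCM representation $P=\sum_{g=1}^{C_0}\pi_g'P_g'$ satisfies, after relabelling,*

$$\sum_{g=1}^{C_0}\|\pi_gP_g-\pi_g'P_g'\|\le\zeta .$$

Section 5.1 shows that the order $m^{-1/2}$ in (b) cannot be improved for fixed $K$, and that (C2) cannot be dropped from (a).

**Theorem 3.** *(a) For every law $P$ on $\mathbb R^m$ and every $n\ge3$, we have $\widehat C\le C(P)$ with probability at least $1-\alpha$.*

*(b) Let $P$ follow (2.1), (C1) and (C2). Take $\alpha=1/n$ and $\zeta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $(\zeta,\pi_0,B)$, with the following property. If $n\ge\max(n_0,m^{10})$ and $R_n<cm^{-3}$, then with probability at least $1-1/n$ we have $\widehat C=C_0$, and after relabelling $\widehat f$ misclassifies a new curve with probability at most $\zeta$.*

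Part (a) is the usual guarantee for one-sided inference. The substance is part (b): the guarantee costs only a polynomial sample size, although the latent densities are nonparametric in $m$ dimensions.

For fixed $m$ and $P$, every Borel rule can be approximated by rules that use finitely many coordinate thresholds. Hence $R_n\to R$, and under (C1) and (C2) the condition $R<cm^{-3}$ suffices for consistency of $\widehat C$.

## 5 | EXAMPLES

### 5.1 | Sharpness

Let $(U,V)$ be standard bivariate normal with correlation $\rho\in[0,1)$, and classify each coordinate by its sign. Then $\theta=1/2$ and

$$\delta=\pi^{-1}\arccos\rho\le\tfrac12(1-\rho^2)^{1/2}=\tfrac12e^{-I(U;V)}.$$

So the order $e^{-I}$ in Theorem 1(a) is exact. The two parts $\{U>0\}$ and $\{U<0\}$ of this law form a TCM with $C_0=2$ and $C(P)=1$, while $R\to0$ as $\rho\to1$. Thus Theorem 2(a) fails without (C2).

Next let $Y_j=\xi+\varepsilon_j$, with all variables independent standard normal, $m$ even, and halves of equal size. Define two clusters by the sign of $\xi$. Half-normal scores are log-concave, so (C3) holds with $K=\Lambda=1$. Classifying each half by the sign of its average gives

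$$R\le(2/\pi)\arctan\{(2/m)^{1/2}\}<m^{-1/2}.$$

Yet $P$ is Gaussian, so $C(P)=1$. The order of the threshold in Theorem 2(b) is therefore sharp for fixed $K$. In particular, asymptotically perfect clustering, as studied by Delaigle *et al.* (2019), does not by itself show that clusters are real. The speed at which the error vanishes matters.

### 5.2 | Dense designs

Assume (C1) and (C3), with $\sigma_g=1$, uniformly bounded latent means, and transformations that may vary with time but are shared by the clusters. Suppose that, on each half, the affine subspaces carrying the signals are at mutual distance at least $2+6(\log m)^{1/2}$.

For two clusters, project the latent half onto the shortest vector joining their subspaces, and threshold at the midpoint. Within either cluster, the projection is a constant plus a standard normal variable. Rounding each latent coordinate to within $m^{-1/2}$ on $[-m,m]$ changes the projection by at most one and needs $O(m^{3/2})$ jumps. By log-concavity, the probability that some coordinate leaves $[-m,m]$ is exponentially small.

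Choosing the label that wins all pairwise comparisons therefore gives $R_n=O(m^{-4})$ when $n\ge m^{10}$. By Theorem 3, the number of clusters and the labels are consistently estimated as $m\to\infty$, whatever the log-concave law of the scores.

## 6 | CONCLUSION

Normality on a latent scale is not needed to count separated clusters of noisy curves. The number remains identified when every cluster has its own time-varying transformation and an arbitrary convex latent law. It can be estimated from ranks with finite-sample protection against spurious clusters.

The results have limits. Unlike Zhong *et al.* (2021), we assume a common grid, and identification requires separation. The cluster laws are identified only up to the error $\zeta$. The constants are large, and we do not know the best exponent in Theorem 2(a). The estimator (3.4) is a theoretical construction, and we have no efficient algorithm for it. Reducing the requirement $n\ge m^{10}$ to a practical level remains open.

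## SUPPORTING INFORMATION

Binary rules take the values 0 and 1. We assume $\theta>0$, since otherwise the bounds are trivial.

### A | Facts about convex laws

Convex densities are bounded and quasi-concave, and have finite first moments (Borell, 1975; Bobkov, 2007). We use three further facts about nonnegative functions.

**(F1)** If $\varphi^{-1/r}$ is convex on $\mathbb R^k\times\mathbb R^l$ and $r>l$, then $\{\int\varphi(x,y)\,dy\}^{-1/(r-l)}$ is convex in $x$ (Borell, 1975; Brascamp and Lieb, 1976). In particular, margins of convex laws are convex.

**(F2)** If $\varphi^{-1/r}$ is convex, $\ell^{1/s}$ is concave on the convex set where $\ell>0$, and $r>s>0$, then $(\varphi\ell)^{-1/(r-s)}$ is convex. Indeed, $(x,y)\mapsto y(x/y)^{r/(r-s)}$ is convex, increasing in $x$ and decreasing in $y$.

**(F3)** Let $\varphi^{-1/3}$ be convex on $\mathbb R$, with $\omega=\int\varphi\in(0,1]$, $\varphi^*=\sup\varphi$ and $F(s)=\int_{-\infty}^s\varphi$. Then

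$$\varphi(s)\ge\varphi^*\min\{F(s),\omega-F(s)\}^{3/2}.\tag{S1}$$

If $\omega=1$ and $S$ has density $\varphi$, then

$$\Pr\{\varphi(S)\ge\varphi^*/2\}>1/3,\qquad \varphi^*\,E|S-\operatorname{med}S|<3.\tag{S2}$$

To prove (F3), regard $\varphi^{2/3}$ as a function of $F\in(0,\omega)$, as in Bobkov (2007). Its derivative is $-2(\varphi^{-1/3})'$, which is nonincreasing. It is therefore concave, and lies above a triangle with base $(0,\omega)$ and height $(\varphi^*)^{2/3}$. This gives (S1). It also gives the first part of (S2), because $1-2^{-2/3}>1/3$. Finally,

$$\varphi^*E|S-\operatorname{med}S|=\varphi^*\int\min(F,1-F)\,ds\le\int_0^1\min(x,1-x)^{-1/2}dx=2\sqrt2 .$$

### B | The case of a scalar half

**Lemma 1.** *Let $(S,V)$ have a convex density $p$ on $\mathbb R\times\mathbb R^b$. Let $q$ be the density of $S$ and $q^*=\sup q$. Let $\widehat s(V)$ be a conditional median of $S$, and put $d=E|S-\widehat s(V)|$. Then all binary rules satisfy*

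$$\delta\ge\theta^{5/2}q^*d/512 .$$

*Proof.* By (S2), $q^*d<3$, so we may assume $\delta\le\theta/4$. For $h\ge0$, put

$$p_h(s,v)=\min\{p(s,v),p(s+h,v)\},\quad q_h(s)=\int p_h(s,v)\,dv,\quad \omega(h)=\int q_h(s)\,ds.$$

The function $p_h(s,v)^{-1/(b+3)}$ is jointly convex in $(s,h,v)$. By (F1), $q_h^{-1/3}$ and $\omega^{-1/2}$ are convex. Also $\omega\le\omega(0)=1$.

*Step 1: we show that $1-\omega(h)\le2h/d$.* For fixed $v$, the function $p(\cdot,v)$ is unimodal, with mode $s_v$, say. If $s'$ lies between $s$ and $s_v$, then $\min\{p(s,v),p(s',v)\}=p(s,v)$. Hence

$$\iint_{s<s'}\min\{p(s,v),p(s',v)\}\,ds\,ds'\ge\int|s-s_v|\,p(s,v)\,ds\ge\int|s-\widehat s(v)|\,p(s,v)\,ds.$$

Integrating over $v$ gives $\int_0^\infty\omega\ge d$.

The claim is trivial if $\omega(h)=1$. If $\omega(h)=0$, then $\omega$ vanishes beyond $h$, so $d\le h$ and the claim holds. Otherwise write $\omega(h)=(1+x)^{-2}$ with $x>0$. Convexity gives $\omega(y)\le(1+xy/h)^{-2}$ for $y\ge h$. Thus $d\le h+h/\{x(1+x)\}$, and

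$$\{1-\omega(h)\}\frac dh\le\frac{(2+x)(1+x+x^2)}{(1+x)^3}=1+\frac1{(1+x)^3}\le2 .$$

From now on let $h=\theta d/8$, so that $1-\omega(h)\le\theta/4\le1/8$. We then have $\sup q_h\ge q^*/4$. Otherwise $q_h\le q/2$ on $\{q\ge q^*/2\}$, and since $q_h\le q$ everywhere, (S2) would give $1-\omega(h)>1/6$.

*Step 2: we find a window that $f_1$ splits evenly.* Let $r(s)$ be the fraction of $[s,s+h]$ on which $f_1=1$. This function is continuous. By quasi-concavity, $p(s',v)\ge p_h(s,v)$ for $s'\in[s,s+h]$. Therefore

$$\Pr(f_1\ne f_2,\ s\le S\le s+h)\ge h\min\{r(s),1-r(s)\}\,q_h(s).\tag{S3}$$

Integrating over $s$ gives $\int\min(r,1-r)q_h\le\delta$. In the same way, $\int(1-r)q_h\le\Pr(f_1=0)$, so $\int rq_h\ge3\theta/4$. It follows that $\{r>1/2\}$ has $q_h$-mass at least $3\theta/4-\delta\ge\theta/2$. By symmetry, so does $\{r<1/2\}$.

Consider the closed interval that leaves $q_h$-mass $\theta/4$ on each side. If $r<1/2$ throughout it, then $r<1/2$ on a neighbourhood of it, and $\{r>1/2\}$ has mass less than $\theta/2$. This is impossible, and so is $r>1/2$ throughout. The interval thus contains a point $s$ with $r(s)=1/2$. At that point, (S3) and (S1) give

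$$\delta\ge\frac h2\cdot\frac{q^*}4\Big(\frac\theta4\Big)^{3/2}=\frac{\theta^{5/2}q^*d}{512}.\qquad\square$$

### C | Localization and proof of Theorem 1

We use Theorem 1.2 of Klartag (2017) for Lebesgue measure on $\mathbb R^a$, $a\ge2$. It states the following. Suppose that $\int\psi=0$ and $\int(1+|u|)|\psi(u)|\,du<\infty$. Then $\mathbb R^a$ can be partitioned into points and possibly unbounded segments $\Gamma$, and Lebesgue measure is an integral of measures $\lambda_\Gamma$ carried by them. For almost every $\Gamma$ we have $\int\psi\,d\lambda_\Gamma=0$, and if $\Gamma$ is not a point, then $\lambda_\Gamma$ has a density $\ell$ in arc length with $\ell^{1/(a-1)}$ concave on its supporting interval.

Let $(U,V)$ have a convex density $p$. Let $p_1$ be the density of $U$, and let $\nu_u$ be the conditional law with density $p(u,\cdot)/p_1(u)$. Apply the theorem to $\psi=\{f_1-\Pr(f_1=1)\}p_1$.

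We can generate $(U,V)$ by drawing $\Gamma$ with weight $\int p_1\,d\lambda_\Gamma$, then $U$ from the normalized measure $p_1\lambda_\Gamma$, and then $V$ from $\nu_U$. Points receive no weight, because $\psi\ne0$ where $p_1>0$. Let $S$ be the arc-length coordinate of $U$ on $\Gamma$. Given $\Gamma$, the pair $(S,V)$ has density proportional to $p\{u(s),v\}\ell(s)$. This is a convex density by (F2), since $(a+b+2)-(a-1)=b+3$. Moreover, $\Pr(f_1=1\mid\Gamma)=\Pr(f_1=1)$. Lemma 1 gives

$$\Pr(f_1\ne f_2\mid\Gamma)\ge\theta^{5/2}q^*_\Gamma d_\Gamma/512\tag{S4}$$

for almost every $\Gamma$. When $a=1$, take $\Gamma=\mathbb R$.

*Proof of Theorem 1(a).* Injective Borel maps preserve mutual information, so we may assume that $(U,V)$ itself has a convex law. Let $D(u)$ be the Kullback–Leibler divergence of $\nu_u$ from the law of $V$. Then $ED(U)=I(U;V)$.

Under the conditional law given $\Gamma$, we have $\operatorname{Ent}(S)\ge-\log q^*_\Gamma$. The Laplace law maximizes entropy for a given mean absolute value, so $\operatorname{Ent}(S\mid V)\le\log(2ed_\Gamma)$. The mutual information of $S$ and $V$ under this law is at most $E\{D(U)\mid\Gamma\}$, because it is the minimum of the average divergence of $\nu_U$ from a fixed law. Hence

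$$2e\,q^*_\Gamma d_\Gamma\ge\exp[-E\{D(U)\mid\Gamma\}].$$

Insert this in (S4), average over $\Gamma$, and apply Jensen's inequality. Since $1024e<2800$, the result follows. $\square$

*Proof of Theorem 1(b).* Let $\kappa_g=1-\max_kP_g(f_1=k)$. Divide the labels into two groups by adding them one at a time to the group with the smaller $P_g$-probability. The two group probabilities never differ by more than $1-\kappa_g$. We obtain binary rules with

$$\theta_g\ge\kappa_g/2,\tag{S5}$$

and merging labels does not increase disagreement.

Let $I_g$ be the mutual information under $P_g$. The chain rule gives $\sum\pi_gI_g\le I(U;V)+\log C$. Put $T=2\{I(U;V)+\log C\}/\kappa$. Components with $I_g>T$ have total weight at most $\kappa/2$, so $\sum_g\pi_g\theta_g1(I_g\le T)\ge\kappa/4$. Part (a) and Jensen's inequality give $\delta\ge(\kappa/4)^{5/2}e^{-T}/2800$, which implies the claim. $\square$

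The next lemma is the covering version of Theorem 1(a). It needs control of the conditional laws only along lines. We write $\nu\wedge\beta$ for the largest measure below both $\nu$ and $\beta$.

**Lemma 2.** *Let $(U,V)$ have a convex law, and let $o:\mathbb R^a\to[0,1]$ be measurable and zero where $p_1=0$. Suppose that for every line there is a measure $\beta$ on $\mathbb R^b$, of mass at most $M$, such that $\|\nu_u\wedge\beta\|\ge o(u)$ at all points of the line with $o(u)>0$. Then all binary rules satisfy*

$$\delta\ge\theta^{5/2}\{Eo(U)\}^2/(2048M).$$

*Proof.* Condition on $\Gamma$, and take $\beta$ for the line containing it. Divide the $s$-axis into intervals $A_i$ of length $h$. Averaging over the offset shows that, for some offset, $S$ and $\widehat s(V)$ lie in different intervals with probability at most $d_\Gamma/h$.

The measure $q_\Gamma(s)\,ds\,(\nu_{u(s)}\wedge\beta)(dv)$ lies below both the law of $(S,V)$ and the product of $q_\Gamma(s)\,ds$ with $\beta$. Use the first bound where the intervals differ and the second where they agree. This gives

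$$E\{o(U)\mid\Gamma\}\le\frac{d_\Gamma}h+\sum_i\Pr(S\in A_i\mid\Gamma)\,\beta(\widehat s\in A_i)\le\frac{d_\Gamma}h+q^*_\Gamma hM .$$

Minimizing over $h$ yields $q^*_\Gamma d_\Gamma\ge[E\{o(U)\mid\Gamma\}]^2/(4M)$. Apply (S4) and Jensen's inequality. $\square$

### D | Homogeneous parts of a noisy population

The next two lemmas bound the disagreement within any homogeneous law that accounts for a fixed share of $P$. In both, $\theta$ is computed under $Q$.

**Lemma 3.** *Let $P$ satisfy (C2), and let $w\in(0,1]$. There is an integer $c_1=c_1(w,B)$ with the following property. If $Q$ is homogeneous and*

$$wQ(E)\le P(E)+w/16\quad\text{for all }E\in\mathcal E(c_1,c_1m^2),\tag{S6}$$

*then all binary rules satisfy $Q(f_1\ne f_2)\ge\theta^{5/2}/(c_1m^3)$.*

*Proof.* Let $\mathbf Z$ be the latent vector of $Q$, with density $p$. Normalize it so that each $Z_j$ has median zero and $E|Z_j|=1$. By (S2), each marginal density is at most 3. Choose an integer $N>4$ with $(B+\log2)/\log(N/4)\le w/8$. Put $r=1/(96N)$ and $c_1=10^8/r$.

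*Step 1: no thin slab carries most of the mass.* We claim that

$$Q(|\mathbf c^\top\mathbf Z-c_0|\le r)<3/4\quad\text{for all }c_0\text{ and all }\mathbf c\text{ with }\|\mathbf c\|_\infty=1.\tag{S7}$$

Suppose not. After a change of sign, the $j$th entry of $\mathbf c$ equals one for some $j$. For each $k\ne j$, round $Z_k$ to within $r/m$ on $[-8m,8m]$, using a step function with at most $16m^2/r$ jumps. Since $G_k$ is strictly increasing, the rounded value is $Q$-almost surely a step function of $Y_k$ with no more jumps. Some coordinate leaves $[-8m,8m]$ with probability at most $1/8$. We thus obtain an additive step function $T$ of $\mathbf Y_{-j}$ with $Q(|Z_j-T|\le2r)\ge5/8$.

Divide the $Z_j$-axis into intervals $A_1,\dots,A_N$, each of $Q$-probability $1/N$. The probability that $Z_j$ is within $2r$ of a dividing point is at most $12rN=1/8$. So $Z_j$ and $T$ lie in the same interval with probability at least $1/2$.

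Let $A_1',\dots,A_N'$ be the corresponding partition of the $Y_j$-axis. At most $N/4$ of these intervals have $P$-probability above $4/N$, and together they have $Q$-probability at most $1/4$. Let $E$ be the union of the events $\{Y_j\in A_i',\,T\in A_i\}$ over the remaining indices. Then $E\in\mathcal E(c_1,c_1m^2)$ and $Q(E)\ge1/4$.

Under the product of the $P$-laws of $Y_j$ and $\mathbf Y_{-j}$, the event $E$ has probability at most $4/N$. The data processing inequality and (C2) give $B\ge P(E)\log(N/4)-\log2$, so $P(E)\le w/8$. This contradicts (S6), and proves (S7).

*Step 2: a level set contains a ball.* Choose $p_0>0$ with $Q\{p(\mathbf Z)\ge p_0\}\ge3/4$ and $Q\{p(\mathbf Z)\le p_0\}\ge1/4$. The set $\{p\ge p_0\}$ is convex and has positive finite volume, so it is bounded. By (S7), its Euclidean width in every direction is at least $2r/\sqrt m$. A convex body in $\mathbb R^m$ of minimal width $W$ has inradius at least $W/(2\sqrt{m+1})$ (Steinhagen, 1922). Hence $\{p\ge p_0\}$ contains a closed ball of radius $r/(2m)$, with centre $z_0$, say.

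Put $t=1/(2m)$ and $h=r/(4m^2)$, and define $\varphi$ by

$$\varphi\{(1-t)x+tz_0\}=\min\{p(x),p_0\}\,1(|x|\le8m).$$

For $|y|\le h$, the point $z_0+y/t$ lies in the ball. Quasi-concavity therefore gives

$$p(z+y)\ge\varphi(z)\quad\text{for all }z\text{ and all }|y|\le h.\tag{S8}$$

Since $E|\mathbf Z|\le m$, we have $\int\varphi\ge(1-t)^m(1/4-1/8)\ge1/16$.

*Step 3: covering along lines.* Write $z=(u,v)$, and set $o(u)=\int\varphi(u,v)\,dv/p_1(u)$ where $p_1(u)>0$, and $o(u)=0$ elsewhere. Then $o$ takes values in $[0,1]$ and has mean at least $1/16$.

On any line, the points with $o>0$ lie in a segment of length $16m$. Cut this segment into at most $65m^3/r$ pieces of length at most $h$. On a piece that contains a point with $o>0$, (S8) shows that $\inf p_1>0$. Choose $u_i$ in that piece with $p_1(u_i)\le2\inf p_1$. For every $u$ in the piece, (S8) gives

$$\frac{\varphi(u,v)}{p_1(u)}\le\min\Big\{\frac{p(u,v)}{p_1(u)},\ \frac{2p(u_i,v)}{p_1(u_i)}\Big\}.$$

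So Lemma 2 applies with $\beta=2\sum_i\nu_{u_i}$ and $M=130m^3/r$. Since $16^2\cdot2048\cdot130<10^8$, the result follows. $\square$

**Lemma 4.** *Let $P$ follow (2.1), (C1) and (C3), and let $w\in(0,1]$. There is $c_2=c_2(w,\pi_0,\Lambda)$ such that, for every homogeneous $Q$ with $wQ\le P$, all binary rules satisfy*

$$Q(f_1\ne f_2)\ge\theta^{5/2}/\{c_2(mK)^{1/2}\}.$$

*Proof. Step 1: conditional laws within a true cluster.* Fix $g$. Let $\mathbf Z_U=\mathbf X_U+\sigma_g\boldsymbol\varepsilon_U$ be its first latent half. Let $\Pi$ be the orthogonal projection onto the direction space of the affine hull of the support of $\mathbf X_U$, so that $\operatorname{tr}\Pi\le K$.

Given $\mathbf Z_U=z$, the law of $\mathbf X$ has density proportional to $\exp\{(z^\top x_U-|x_U|^2/2)/\sigma_g^2\}$ with respect to its prior. The variance inequality of Brascamp and Lieb (1976) implies that a log-concave law reweighted by a Gaussian density of variance $\sigma_g^2$ has covariance at most $\sigma_g^2$ times the identity on its affine hull. Hence $\operatorname{var}(X_j\mid z)\le\sigma_g^2\Pi_{jj}$.

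The derivative of the posterior law in $z_j$ therefore has norm

$$\sigma_g^{-2}E\big\{|X_j-E(X_j\mid z)|\ \big|\ z\big\}\le\Pi_{jj}^{1/2}/\sigma_g .$$

The conditional law $\nu_{g,z}$ of $V$ is the image of this posterior under a fixed Markov kernel. Consequently,

$$\tfrac12\|\nu_{g,z}-\nu_{g,z'}\|\le|z-z'|_g,\qquad\text{where }|z|_g=\sum_j\Pi_{jj}^{1/2}|z_j|/(2\sigma_g).\tag{S9}$$

Put $A=\{mK(1+\Lambda)\}^{1/2}$ and $\eta=w/8$. By the Cauchy–Schwarz inequality, $E|\mathbf Z_U-E\mathbf Z_U|_g\le A/2$. Let $\mathcal T_g$ be the image of $\{z:|z-E\mathbf Z_U|_g\le A/(2\eta)\}$ under the transformations of cluster $g$. Then $P_g(U\notin\mathcal T_g)\le\eta$.

*Step 2: covering along the lines of $Q$.* Take a line in the first latent half of $Q$. Let $\Gamma$ be the image, on the observed scale, of the part of it on which the transformations of $Q$ are defined.

All transformations are strictly increasing. So there are signs $s_j$ such that, for any latent points $z,z'$ of cluster $g$ that map into $\Gamma$, the numbers $s_j(z_j-z_j')$ are all nonnegative or all nonpositive. On these points, $|z-z'|_g=|\psi(z)-\psi(z')|$ for the linear function $\psi(z)=\sum_js_j\Pi_{jj}^{1/2}z_j/(2\sigma_g)$.

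Over $\Gamma\cap\mathcal T_g$, the values of $\psi$ lie in an interval of length $A/\eta$. Hence the corresponding latent points have an $\eta$-net $\{z_{gi}\}$ of size at most $1+A/\eta^2$. Set $\beta=\sum_{g,i}\nu_{g,z_{gi}}$.

Let $\nu^P_u$ be the conditional law of $V$ under $P$. It is the mixture of the laws in (S9) with weights $P(g\mid u)$. For $u\in\Gamma$,

$$\|(\nu_u^P-\beta)_+\|\le x(u),\qquad\text{where }x(u)=\eta+\sum_gP(g\mid u)\,1(u\notin\mathcal T_g).$$

The function $x$ does not depend on $\Gamma$, and $E_Px(U)\le2\eta$.

*Step 3: passing from $P$ to $Q$.* Let $\rho$ be the density of the $U$-margin of $wQ$ with respect to that of $P$. Since $wQ\le P$, we have $\rho(u)\nu_u^Q\le\nu_u^P$ outside a $Q$-null set. Also,

$$Q\{\rho(U)<w/4\}\le1/4,\qquad E_Q\{x(U)/\rho(U)\}\le2\eta/w=1/4 .$$

Define $o=(1-x/\rho)_+1(\rho\ge w/4)$, and set $o=0$ on the null set. Then $E_Qo(U)\ge1/2$. Wherever $o(u)>0$ on $\Gamma$, we have $\|(\nu_u^Q-4\beta/w)_+\|\le x(u)/\rho(u)$, and so $\|\nu^Q_u\wedge(4\beta/w)\|\ge o(u)$.

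Apply Lemma 2 in the latent coordinates of $Q$, with $M=4C_0(1+A/\eta^2)/w$. Since $C_0\le1/\pi_0$, the result follows. $\square$

### E | Proofs of Theorems 2 and 3

Put $\tau=\min(\zeta,\pi_0)/8$ and $w=\tau\pi_0/2$. Both proofs use the following observation.

Let $P'=\sum_{l=1}^C\pi_l'P_l'$ be a TCM with $C\le C_0$. Suppose that every component of weight at least $w$ has disagreement at least $\theta^{5/2}/M$ for all binary rules. Let $f_1,f_2$ take values in $\{1,\dots,C_0\}$, and let $\delta'=P'(f_1\ne f_2)$. By (S5), each of these components has impurity at most $2(M\delta'/w)^{2/5}$. The other components have total weight at most $C_0w\le\tau/2$. Hence the impurity $\kappa'$ of $f_1$ for this representation satisfies

$$\kappa'\le\tau\quad\text{whenever}\quad\delta'\le w(\tau/4)^{5/2}/M.\tag{S10}$$

Suppose, in addition, that $P'(f_1=g)>\tau$ for every $g$. Assign to each component its most likely label under $f_1$. A label assigned to no component would have $P'$-probability at most $\kappa'\le\tau$. So every label is assigned, and $C=C_0$. After relabelling, $f_1$ predicts the component of $P'$ with error at most $\tau$.

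*Proof of Theorem 2.* Let $f_1,f_2$ be the Bayes rules for the true label. Let $P'=P$ be any TCM representation with $C\le C_0$ components. Then $\delta'\le R$.

Every component $Q$ of weight at least $w$ satisfies $wQ\le P$. In case (a), Lemma 3 supplies $M=c_1m^3$. In case (b), Lemma 4 supplies $M=c_2(mK)^{1/2}$. Choose $c_a$ and $c_b$ so that $R\le\min\{\tau,w(\tau/4)^{5/2}/M\}$. Then $P(f_1=g)\ge\pi_0-R>\tau$ for every $g$. The observation gives $C=C_0$, and hence $C(P)=C_0$.

Let $P^{(g)}$ be the restriction of $P$ to $\{f_1=g\}$. For either representation, the sum over $g$ of the distances between the weighted component and $P^{(g)}$ is twice the error of $f_1$. By the triangle inequality,

$$\sum_g\|\pi_gP_g-\pi_g'P_g'\|\le2R+2\tau\le\zeta.\qquad\square$$

*Proof of Theorem 3.* On $n$ points, the thresholds of an additive half-space produce at most $(n+1)^{mJ_n}$ arrays of indicators. For each array, half-spaces in $\mathbb R^{mJ_n}$ select at most $(n+1)^{mJ_n+1}$ subsets. There are $2^{4^{L_n}}$ Boolean functions of $2L_n$ arguments. So the $n$th shatter coefficient of $\mathcal E_n$ is at most $N_n$.

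The Vapnik–Chervonenkis inequality (Devroye *et al.*, 1996, Theorem 12.5) gives

$$\Pr\Big\{\sup_{E\in\mathcal E_n}|P_n(E)-P(E)|>\Delta_n\Big\}\le8N_ne^{-n\Delta_n^2/32}=\alpha .$$

We work on the complementary event. If $C(P)<\infty$, then $P$ itself is feasible in (3.4), so $\widehat C\le C(P)$. This proves (a).

For (b), we have $\widehat C\le C_0$ and $\sup_{E\in\mathcal E_n}|\widehat P(E)-P(E)|\le2\Delta_n$. Uniformly over $m\le n^{1/10}$,

$$m^6\Delta_n^2=O(m^7n^{-3/4}\log^2n)=O(n^{-1/20}\log^2n),\qquad J_n/m^2\ge n^{1/20},\qquad L_n\to\infty.$$

Let $c=\min\{\tau,\,w(\tau/4)^{5/2}/(2c_1)\}$. Choose $n_0$ so that, for $n\ge\max(n_0,m^{10})$,

$$\mathcal E(c_1,c_1m^2)\subseteq\mathcal E_n,\qquad 2\Delta_n\le\min(w/16,\,cm^{-3}),\qquad 1/n\le\tau .$$

Every component of $\widehat P$ with weight at least $w$ then satisfies (S6). So Lemma 3 supplies $M=c_1m^3$.

Since $R_n<cm^{-3}$, there are rules $f_1(U),f_2(V)\in\mathcal F_n$ whose errors under the true mixture sum to less than $cm^{-3}$. They satisfy

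$$\widehat P(f_1\ne f_2)\le2cm^{-3}\le w(\tau/4)^{5/2}/M,\qquad \widehat P(f_1=g)\ge\pi_0-2\tau>\tau .$$

The observation shows that $\widehat C=C_0$ and that, after relabelling, $f_1$ has error at most $\tau$ under the fitted mixture. By its definition, $\widehat f$ has error at most $2\tau$ under that mixture. Hence $\widehat P(\widehat f\ne f_1)\le3\tau$. This event belongs to $\mathcal E_n$, so $P(\widehat f\ne f_1)\le4\tau$. The error of $\widehat f$ under the true mixture is therefore at most $5\tau\le\zeta$. $\square$
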